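\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{The Price of Bounded Memory for the\\ Careless Coupon Collector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the careless coupon collector's problem of Cruciani and Dudeja, one of $n$ coupon types is drawn uniformly in each round, and every type held is then lost with probability $p$. We ask how far the expected completion time can be reduced by a collector that chooses its draws, has $m$ states of memory, and notices a loss only when it draws that type again.

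For $p=\omega(\ln n/n^2)$, we prove that $o(n)$ states do not improve the logarithm of the time to leading order. We then give each type its own loss probability, and determine the logarithm of the optimal time up to a universal constant factor, for all loss probabilities and all $m$. When the total loss rate per round vanishes and the optimum $\tau_\infty$ with unlimited memory is superpolynomial, we also find the leading term on an explicit range of $m$. It has a closed form, does not depend on $m$, and places the time between $\tau_\infty^{2-o(1)}$ and $\tau_\infty^{4+o(1)}$. In the worst case over the losses, $\omega(\ln n)$ states achieve $n^{O(1)}\tau_\infty^{4+o(1)}$, the exponent $4$ cannot be lowered with $o(n)$ states, and no fixed exponent is possible with $o(\ln n)$ states.
\end{abstract}

\section{Introduction}

The classical coupon collector pays little for drawing at random. It needs about $n\ln n$ rounds to see all $n$ types, whereas a collector that goes through a list needs $n$.

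Cruciani and Dudeja~\cite{CD26} introduced the Careless Coupon Collector's Problem (CCCP), in which each type held is lost with probability $p$ in every round. They proved that its completion time satisfies $\E[T_{n,p}]\ge q_*^{-n}/5$, where $q_*=(1-p)/(1-p+np)$. They asked whether this \emph{mean-field bound} is tight, and what happens when the types have different loss probabilities.

In the systems that motivate CCCP, such as web crawlers, the losses are imposed but the draws are a design choice. It is therefore natural to ask how much of the completion time is due to the losses and how much to the absence of memory in the draws. We study this question for arbitrary loss probabilities.

\paragraph*{Formal definition of the model}
Fix $n\ge2$ and loss probabilities $1>p_1\ge\dots\ge p_n>0$. The collection starts from $S_0=\emptyset$ and evolves by
\[
 S_{t+1}=(S_t\cup\{C_t\})\setminus\{j:\xi_{j,t}=1\},
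\]
where the $\xi_{j,t}$ are independent indicators with mean $p_j$. The hitting time is $T:=\min\{t:S_t=[n]\}$.

The draws $C_t\in[n]$ are made by a \emph{collector}, which knows the $p_j$ and may use private randomness. After each draw it is told whether $C_t\in S_t$. It sees nothing else of the losses, and it is not required to detect completion.

An \emph{$m$-state collector} has a state $\sigma_t\in[m]$, possibly random at time $0$, and distributions $w^1,\dots,w^m$ on $[n]$. It draws $C_t$ from $w^{\sigma_t}$. It then draws $\sigma_{t+1}$ from a law depending only on $\sigma_t$, $C_t$ and the reported bit. Let $\tau_m$ be the infimum of $\E[T]$ over $m$-state collectors, and $\tau_\infty$ the infimum over all collectors. The process of~\cite{CD26} has $p_j=p$, one state, and the uniform distribution.

Let $\lambda_j:=-\ln(1-p_j)$ be the loss rates and $\Lambda:=\sum_j\lambda_j$ their total. Our results involve three exponents:
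\[
 L:=\sum_j j\lambda_j,\qquad
 \Psi:=\Lambda+\sum_{i<j}\lambda_j\Big(2+\ln\frac{\lambda_i}{\lambda_j}\Big),\qquad
 \Gamma:=\Big(\sum_j\sqrt{\lambda_j}\Big)^2 .
\]
We also put $\Gamma_k:=(\sum_{j>k}\sqrt{\lambda_j})^2$ and $H_n:=\sum_{j\le n}1/j$. Limits are taken as $n\to\infty$, with $m$ and the $p_j$ depending on $n$. We write $a\ll b$ for $a=o(b)$, and $a\sim b$ for $a/b\to1$.

\paragraph*{Behavior of the dynamics}
To complete the collection, every type must survive from its most recent draw. It pays to draw the durable types first and the fragile ones last. A collector with $n$ states can do so exactly, and attains the exponent $L$, which is optimal up to $O(\ln n)$.

Suppose that $\Lambda$ is small. With one state, all the collector can do is to favor fragile types, and the exponent is $\Gamma$. At first, additional states divide it by $m$. Once the collector can order the types by the scale of their loss rates, the exponent settles at $\Psi$. The remaining gap to $L$ comes from repeated draws of the same type, and avoiding these takes far more memory.

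The difficulty in proving lower bounds is that the collector waits for a very long time. It can therefore profit from rare stretches in which its random draws happen to be well arranged.

\paragraph*{Our contributions}
\begin{itemize}
\item \textbf{Uniform losses:} If $p_j=p\gg\ln n/n^2$ and $m\ll n$, then $\ln\tau_m\sim\ln\E[T_{n,p}]$ (Theorem~\ref{thm:uniform}). So in this range no collector with $o(n)$ states improves the exponent of the original process.

\item \textbf{Arbitrary losses:} For all $n$, $m$ and loss probabilities, with universal constants (Theorem~\ref{thm:order}),
\[
 \ln\tau_m=\Theta\Big(\ln n+L+\min_{0\le k\le n}\big(k+\Gamma_k/m\big)\Big).
\]

\item \textbf{Sharp exponents:} If $\Lambda\to0$ and $L\gg\ln n$, then $\ln\tau_\infty\sim L$, while (Theorem~\ref{thm:sharp})
\[
 \ln\tau_m\sim
 \begin{cases}
 \Gamma/m&\text{if } m\ll\Gamma/L,\\
 \Psi&\text{if }\Gamma/L\ll m\ll L/\Lambda .
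 \end{cases}
\]
We always have $2L-\Lambda\le\Psi\le4L$ and $\Gamma/L\le H_n$. In particular, the second range is never empty under these assumptions.

\item \textbf{Worst case:} If $m\gg\ln n$, then $\tau_m\le n^{O(1)}\tau_\infty^{4+o(1)}$ for all losses. Explicit examples show that $4$ is optimal whenever $m\ll n$, and that no fixed exponent works when $m\ll\ln n$ (Corollary~\ref{cor:worst}).

\item \textbf{Mean-field bound:} For independent draws from any positive distribution $w$ and any losses, the mean-field bound remains valid. It is off by a factor of at most $O(e^L\ln n/\min_j w_j)$ (Theorem~\ref{thm:iid}).
\end{itemize}
The lower bounds do not use the rule by which the state is updated. They hold for every collector that takes its draws from a fixed list of $m$ distributions, even if it has a clock and remembers everything it has seen. The upper bounds ignore the reported bits.

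\paragraph*{Future research directions}
\begin{itemize}
\item We do not determine the leading constant in general when $m=\Theta(\Gamma/L)$, when $m=\Omega(L/\Lambda)$, or when the losses are non-uniform and $\Lambda\not\to0$. Theorem~\ref{thm:order} gives the order of the exponent in these cases.
\item A collector that sees $S_t$ is not subject to the bound $e^L$. It would be interesting to find its optimal exponent for non-uniform losses and a list of $m$ distributions.
\end{itemize}

\subsection{Related work}

The closest work after~\cite{CD26} is by Long~\cite{Long26}. For uniform draws and fixed $p$, he found the exact asymptotics of $\E[T_{n,p}]$ and an exponential limit law. In our notation his result gives $\ln\E[T_{n,p}]=L+n+O(\ln n)$, so the mean-field bound is not tight for fixed $p$. That analysis of CCCP does not treat non-uniform losses or a choice of draws. Other collectors that lose coupons are studied in~\cite{AG26,LongExp}. Raz and Zhan~\cite{RZ20} consider a classical collector with bounded memory, which is used to decide when to stop.

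Read backwards in time, the draws form a search for a target hidden at $j$ with weight $\lambda_j$, and all three exponents have counterparts in search and scheduling. The order that gives $L$ is Smith's rule~\cite{Smith}. The value $\Gamma$ comes from the square-root rule for memoryless search (see, e.g., \cite{MKU15}), and $\Gamma\le H_nL$ is Ar{\i}kan's guessing inequality~\cite{Arikan}. The value $\Psi$ is the cost of Koopman's optimal allocation of search effort~\cite{Koopman}.

The constants $2$ and $4$ appear as prices of non-coordination in parallel search, in work of Fraigniaud, Korman and Rodeh~\cite{FKR16,KR17}. Our proof of $\Psi\le4L$ is a continuous form of their strategy of sampling from a growing prefix. Doubly logarithmic memory thresholds occur in collaborative search~\cite{FK12}, and Merhav~\cite{Merhav} studies finite-state machines that guess strings.

These works concern moments of a search time. Lower bounds for CCCP require large-deviation estimates that hold for every way of switching between states. For these we adapt the Poisson approximation for balls and bins~\cite[Section~5.4]{MU17}.

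\subsection{Applications}

In the crawling interpretation of~\cite{CD26}, a type is a page and a loss is a change to that page. Our feedback model says that the crawler learns of a change only by visiting the page. For the average delay in detecting events, a memoryless probing schedule is within a factor $2$ of optimal~\cite{MKU15}. Making all pages fresh at once behaves very differently. By Corollary~\ref{cor:worst}, a cyclic crawler may succeed in $n^{1+o(1)}$ rounds while every memoryless crawler needs superpolynomial time.

\section{Preliminaries}

Section~\ref{sec:obs} expresses the completion probability through the ages of the types. Section~\ref{sec:exp} compares the three exponents.

\subsection{Some observations on collectors}\label{sec:obs}

The \emph{age} of type $j$ at time $t$ is $A_j(t):=t-\max\{s<t:C_s=j\}$, or $\infty$ if $j$ has not been drawn.

\begin{observation}\label{obs:age}
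For every collector and every $t$, $\Pr(S_t=[n])=\E\exp\big(-\sum_j\lambda_jA_j(t)\big)$.
\end{observation}
\begin{proof}
Fix the private randomness and a transcript of the draws and reports before time $t$, in which every type is drawn. Whether this transcript occurs depends only on the $\xi_{j,s}$ with $s<t-A_j(t)$. Given the transcript, $S_t=[n]$ holds exactly when $\xi_{j,s}=0$ for all $j$ and all $t-A_j(t)\le s<t$. Other transcripts contribute zero to both sides.
\end{proof}

\begin{observation}\label{obs:rare}
If $\sum_{t<N}\Pr(S_t=[n])\le N\rho$ for every $N\ge1$, then $\E[T]\ge1/(3\rho)$.
\end{observation}
\begin{proof}
As in~\cite{CD26}, a union bound gives $\E[T]\ge\sum_{N\ge1}(1-N\rho)_+\ge1/(2\rho)-1$. Since $T\ge2$, we have $\frac32\E[T]\ge\E[T]+1$.
\end{proof}

\begin{proposition}\label{prop:opt}
It holds that $\max\{n,e^L/3\}\le\tau_\infty\le\tau_n\le ne^L$.
\end{proposition}
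\begin{proof}
Clearly $T\ge n$. Finite ages are distinct positive integers, so $\sum_j\lambda_jA_j(t)\ge L$ by rearrangement. The two observations give $\tau_\infty\ge e^L/3$. An $n$-state collector can repeat the cycle $n,n-1,\dots,1$. Independently for each cycle, with probability $e^{-L}$ every type survives from its draw to the end of the cycle.
\end{proof}

\subsection{The three exponents}\label{sec:exp}

Let $x_j:=\sqrt{\lambda_j}$. For $y>0$ and $s\ge0$ define
\begin{gather*}
 G(y):=\sum_j\min(x_j,y),\qquad B(y):=\frac1y\sum_j\min(x_j,y)^2,\\
 R(s):=\min\Big\{\sum_j\lambda_je^{-W_j}:W_j\ge0,\ \sum_jW_j\le s\Big\},
\end{gather*}
with $G(0)=B(0)=0$. Thus $R(s)$ is the least expected weight of the types missed by Poisson draws of total intensity $s$. The function $G-B$ is non-decreasing, as one sees term by term.

\begin{lemma}\label{lem:psi}
We have
\[
 \Psi=\int_0^\infty R(s)\,ds=2\int_0^{x_1}B\,dG .
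\]
Moreover, $L\le2L-\Lambda\le\Psi\le4L$ and $\Gamma\le H_nL$.
\end{lemma}
\begin{proof}
For $0<y\le x_1$, the choice $W_j=2\ln^+(x_j/y)$ minimizes $\lambda_je^{-W}+y^2W$ over $W\ge0$. It is therefore optimal for the budget $s(y):=\sum_jW_j$, and $R(s(y))=yB(y)$. Since $ds=-2\,dG(y)/y$,
\[
 \int_0^\infty R(s)\,ds=2\int_0^{x_1}B\,dG=\sum_{i,j}2\int_0^{x_i}\min(x_j,y)^2\,\frac{dy}y .
\]
The $(i,j)$ term is $\lambda_i$ if $i\ge j$, and $\lambda_j(1+\ln(\lambda_i/\lambda_j))$ if $i<j$. These terms sum to $\Psi$.

The lower bounds on $\Psi$ follow from $\sum_{i<j}\lambda_j=L-\Lambda$. For the upper bound take $W_j=2\ln^+(s/(2j))$. This is feasible because $\sum_jW_j\le2\int_0^{s/2}\ln(s/(2x))\,dx=s$. Hence
\[
 \Psi\le\sum_j\lambda_j\int_0^\infty\min(1,4j^2/s^2)\,ds=4L .
\]
Finally, $\Gamma\le H_nL$ by Cauchy--Schwarz.
\end{proof}

\section{The mean-field bound}

We extend the mean-field bound to $m$-state collectors, and then prove a converse for one state. Let $r_j:=e^{\lambda_j}-1$. For a positive vector $u$ define
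\[
 q_j(u):=\frac{u_j}{u_j+r_j},\qquad M(u):=\sum_j\ln\Big(1+\frac{r_j}{u_j}\Big).
\]
For uniform losses and $u_j=1/n$, we have $e^{M(u)}=q_*^{-n}$. We write $u(I)=\sum_{j\in I}u_j$, and likewise for other vectors.

The proof in~\cite{CD26} uses negative association, which need not hold once the collector has memory. We replace it by an induction on time averages.

\begin{lemma}\label{lem:mf}
Suppose that, conditionally on the whole past, $C_t=j$ with probability at most $u_j$, for all $t$ and $j$. Then $\E[T]\ge e^{M(u)}/3$.
\end{lemma}
\begin{proof}
Let $f_t(I):=\Pr(I\subseteq S_t)$. The event $I\setminus S_t=\{j\}$ has probability $f_t(I-j)-f_t(I)$. So for $I\ne\emptyset$,
\[
 e^{\lambda(I)}f_{t+1}(I)\le f_t(I)+\sum_{j\in I}u_j\big(f_t(I-j)-f_t(I)\big).
\]
Put $F(I):=\sum_{t<N}f_t(I)$. Summing over $t<N$ and using $f_0(I)=0$ gives
\[
 \big(e^{\lambda(I)}-1+u(I)\big)F(I)\le\sum_{j\in I}u_jF(I-j).
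\]
Also $\sum_{j\in I}u_j/q_j(u)=u(I)+r(I)\le u(I)+e^{\lambda(I)}-1$. Induction on $|I|$, starting from $F(\emptyset)=N$, yields $F(I)\le N\prod_{j\in I}q_j(u)$. Now apply Observation~\ref{obs:rare}.
\end{proof}

Write $\Phi_m:=\min_{0\le k\le n}(k+\Gamma_k/m)$.

\begin{corollary}\label{cor:mf}
For every $m$, $\ \ln(3\tau_m)\ge\max\big\{\Gamma/(m+\Lambda),\ \Phi_m\ln2\big\}$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:mf} with $u_j=\max_\sigma w^\sigma_j$, so that $\sum_ju_j\le m$. We may assume $u_j>0$, since otherwise $T=\infty$. Using $r_j\ge\lambda_j$, the inequality $\ln(1+y)\ge y/(1+y)$, and Cauchy--Schwarz,
\[
 M(u)\ge\sum_j\frac{\lambda_j}{u_j+\lambda_j}\ge\frac{\Gamma}{m+\Lambda}.
\]
Next, let $k$ be the number of types with $\lambda_j>u_j$. Each contributes at least $\ln2$ to $M(u)$. Each other type contributes at least $(\lambda_j/u_j)\ln2$, and by Cauchy--Schwarz these contributions total at least $(\Gamma_k/m)\ln2$.
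\end{proof}

Now let the draws be independent, with a positive law $w$. Let $A_j$ be the position of the first $j$ in an infinite sequence of such draws, which we regard as the past read backwards. Define
\[
 \pi(I):=\E\exp\Big(-\sum_{j\in I}\lambda_jA_j\Big),\qquad \pi:=\pi([n]),\qquad w_{\min}:=\min_jw_j .
\]

\begin{lemma}\label{lem:pi}
For independent draws from $w$, $\ \E[T]\le6H_n/(w_{\min}\pi)$.
\end{lemma}
\begin{proof}
Let $t=\lceil2H_n/w_{\min}\rceil$, and condition on the order in which the types first appear. The gaps between first appearances are then independent geometric variables, whose means total at most $H_n/w_{\min}$. So $\max_jA_j\le t$ has conditional probability at least $1/2$.

Both the indicator of this event and $\exp(-\sum_j\lambda_jA_j)$ decrease with the gaps. Decreasing functions of independent variables are non-negatively correlated (Harris's inequality). Hence
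\[
 \E\big[e^{-\sum_j\lambda_jA_j}\one\{\max\nolimits_jA_j\le t\}\big]\ge\pi/2 .
\]
Each block of $t$ rounds thus ends with a full collection with probability at least $\pi/2$, whatever came before. So $\E[T]\le2t/\pi$.
\end{proof}

\begin{theorem}\label{thm:iid}
For any losses and independent draws from any positive distribution $w$,
\[
 \tfrac13\,e^{\max\{M(w),L\}}\le\E[T]\le\frac{6H_n}{w_{\min}}\,e^{M(w)+L}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:mf} and Proposition~\ref{prop:opt}. For the upper bound, by Lemma~\ref{lem:pi} it suffices to show that
\[
 \pi(I)\ge\hat\pi(I):=\exp\Big(-\sum_{i,j\in I,\ i<j}\lambda_j\Big)\prod_{j\in I}q_j(w).
\]
Both sides equal $1$ for $I=\emptyset$. Otherwise, conditioning on the first draw and using induction on $|I|$,
\begin{align*}
 \big(e^{\lambda(I)}-1+w(I)\big)\pi(I)&=\sum_{j\in I}w_j\,\pi(I-j)\\
 &\ge\hat\pi(I)\sum_{j\in I}(w_j+r_j)\exp\Big(\sum_{i\in I,\ i>j}\lambda_i\Big).
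\end{align*}
In the last sum, the terms with $w_j$ total at least $w(I)$, and those with $r_j$ telescope to $e^{\lambda(I)}-1$.
\end{proof}

\section{Hitting time}

Corollary~\ref{cor:mf} becomes weak as $m$ grows. Section~\ref{sec:lower} proves a lower bound that persists for large $m$, and Section~\ref{sec:upper} constructs collectors matching both bounds. We combine these results in Section~\ref{sec:asym} and treat uniform losses in Section~\ref{sec:uniform}.

\subsection{Lower bound}\label{sec:lower}

Fix an $m$-state collector. Extend its draws to negative times by independent draws from $w^1$. This can only decrease the ages, so Observation~\ref{obs:age} still bounds $\Pr(S_t=[n])$ from above.

The next lemma shows that, over many more than $m$ rounds, no pattern of draws is much more likely than under a suitable Poisson model.

\begin{lemma}\label{lem:poisson}
Fix $K$ disjoint blocks of $b$ rounds each. Let $N_{ij}$ be the number of draws of type $j$ in block $i$. For distributions $v=(v^1,\dots,v^K)$ on $[n]$, let $\tilde N^v_{ij}$ be independent Poisson variables with means $bv^i_j$. For every function $F\ge0$,
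\[
 \E F(N)\le\Delta_b^K\,\sup_v\E F(\tilde N^v),\qquad\text{where }\Delta_b:=\big(e(1+b/m)\big)^{2m}.
\]
\end{lemma}
\begin{proof}
For each block $i$ and state $\sigma$, prepare an independent infinite list of samples from $w^\sigma$. Let the collector obtain each draw by reading the next unused entry of the relevant list. This does not change the law of the process.

For an array $\beta=(\beta_{i\sigma})$ of non-negative integers with row sums $b$, let $N^\beta$ be the counts obtained from the first $\beta_{i\sigma}$ entries of each list. Whatever the collector does, $N=N^\beta$ for some $\beta$. Thus $\E F(N)\le\sum_\beta\E F(N^\beta)$. The number of arrays is at most $\binom{b+m}{m}^K\le\Delta_b^{K/2}$.

Now fix $\beta$ and read an independent $\Poi(\beta_{i\sigma})$ number of entries from each list instead. The counts then have the law of $\tilde N^v$, with $v^i=\sum_\sigma\beta_{i\sigma}w^\sigma/b$. For all integers $k\ge0$ we have $\Pr(\Poi(k)=k)\ge1/(e(1+k))$. By the AM--GM inequality, all the Poisson numbers equal their means with probability at least $\Delta_b^{-K/2}$. Hence $\E F(N^\beta)\le\Delta_b^{K/2}\,\E F(\tilde N^v)$.
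\end{proof}

Note that $(\ln\Delta_b)/b\to0$ as $b/m\to\infty$.

\begin{proposition}\label{prop:lower}
For every $\epsilon>0$ there is a constant $C$ such that, for all $n$, $m$ and losses,
\[
 \ln\tau_m\ge(1-\epsilon)\Psi-C(m+\Psi)\Lambda-2 .
\]
\end{proposition}
\begin{proof}
Let $\delta$ be the reciprocal of a large integer, to be chosen in terms of $\epsilon$. Put $\lambda_j=0$ for $j>n$. Fix a time $t$, and for integers $s\ge0$ define
\[
 U_s:=\sum_{\delta s<j\le n}\lambda_j\one\{A_j(t)>s\},\qquad \ell_s:=\lambda_{\lfloor\delta s\rfloor+1}.
\]
Thus $U_s$ is the weight of the types $j>\delta s$ missed in the last $s$ rounds, and each of its terms is at most $\ell_s$. We have $\sum_j\lambda_jA_j(t)\ge\sum_sU_s$. Let $R_\delta(s)$ be defined as $R(s)$, using only the types $j>\delta s$.

\emph{Step 1: every long window misses enough weight.}
Suppose $\ell_s>0$, and put $\theta=\delta/\ell_s$. In a Poisson model with means $W_j$ summing to $s$, the expectation of $e^{-\theta U_s}$ is
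\[
 \prod_{\delta s<j\le n}\big(1-e^{-W_j}(1-e^{-\theta\lambda_j})\big)\le e^{-(1-\delta)\theta R_\delta(s)},
\]
because $1-e^{-y}\ge(1-\delta)y$ on $[0,\delta]$. Lemma~\ref{lem:poisson} with one block and Markov's inequality give, for $s\ge1$,
\[
 \Pr\big(U_s<(1-\delta)R_\delta(s)-\delta^3s\ell_s\big)\le\Delta_se^{-\delta^4s}.
\]
If $\ell_s=0$, this event is empty.

Let $s_0=\lceil C_1(m+\Psi)\rceil$. For $C_1$ large in terms of $\delta$, the right side is at most $e^{-\delta^4s/2}$ for all $s\ge s_0$, and these bounds sum to at most $e^{-\Psi}$. We have $R_\delta\le\Lambda$. We also have $\sum_ss\ell_s\le L/\delta^2$, since each $j$ equals $\lfloor\delta s\rfloor+1$ for $1/\delta$ values of $s$, all below $j/\delta$. So, with probability at least $1-e^{-\Psi}$,
\begin{equation}\label{eq:ages}
 \sum_j\lambda_jA_j(t)\ge(1-\delta)\sum_{s\ge0}R_\delta(s)-\delta L-s_0\Lambda .
\end{equation}

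\emph{Step 2: the omitted types cost little.}
Extend an optimal allocation for $R_\delta(s)$ by setting $W_j=2\ln(s/j)$ for $j\le\delta s$. The extra budget is at most $2\int_0^{\delta s}\ln(s/x)\,dx=\delta's$, where $\delta':=2\delta\ln(e/\delta)$. Therefore
\[
 R\big((1+\delta')s\big)\le R_\delta(s)+\sum_{j\le\delta s}\lambda_j\frac{j^2}{s^2}.
\]
Sum this over $s\ge0$. Since $R$ is non-increasing, the left side totals at least $\Psi/(1+\delta')$ by Lemma~\ref{lem:psi}. Since $\sum_{s\ge j/\delta}s^{-2}\le2\delta/j$, the last term totals at most $2\delta L$. Hence
\[
 \sum_{s\ge0}R_\delta(s)\ge\frac{\Psi}{1+\delta'}-2\delta L .
\]

As $L\le\Psi$, for small $\delta$ the right side of~\eqref{eq:ages} is at least $(1-\epsilon)\Psi-s_0\Lambda$. It follows that $\Pr(S_t=[n])\le2e^{-(1-\epsilon)\Psi+s_0\Lambda}$ for every $t$. Observation~\ref{obs:rare} and $\ln6<2$ complete the proof.
\end{proof}

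\subsection{Upper bound}\label{sec:upper}

A \emph{sweep} consists of phases $m,m-1,\dots,1$, in this order. Phase $g$ makes independent draws from a distribution $w^g$. Its length is an independent geometric variable on $\{0,1,\dots\}$ with mean $\mu_g>0$. The \emph{value} of the sweep is $\E\exp(-\sum_j\lambda_jA_j)$, where ages are measured at its end and are infinite for types it does not draw.

Repeating independent sweeps defines an $m$-state collector. Indeed, geometric lengths are memoryless, so the phase to which the next draw belongs is a Markov chain. By Wald's identity,
\begin{equation}\label{eq:wald}
 \tau_m\le\frac{\mu_1+\dots+\mu_m}{\text{value of the sweep}} .
\end{equation}

To choose the distributions, we cut the histogram of $x_j=\sqrt{\lambda_j}$ into $m$ horizontal slices of equal area $\alpha:=\sqrt\Gamma/m$. Define $x_1=y_0>y_1>\dots>y_m=0$ by $G(y_g)=(m-g)\alpha$. For a parameter $\gamma\ge2$, set
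\[
 d_{gj}:=\min(x_j,y_{g-1})-\min(x_j,y_g),\qquad w^g_j:=\frac{d_{gj}}\alpha,\qquad
 \mu_g:=\frac{\gamma\alpha}{y_g}\quad(g<m).
\]
Each $w^g$, $g\in[m]$, is a distribution, and $w^m$ is positive. For the moment, let phase $m$ extend infinitely into the past.

\begin{lemma}\label{lem:slices}
For all $\gamma\ge2$ and $\kappa\ge1$, the ages at the end of this sweep satisfy
\[
 \sum_j\lambda_j\E[A_j]\le V:=\frac{\gamma\kappa}2\,\Psi+\Big(\frac\gamma{\gamma-1}+\frac\gamma{2\kappa}\Big)\frac\Gamma m .
\]
\end{lemma}
\begin{proof}
Read the sweep backwards. Let $P_{gj}$ be the probability that phases $1,\dots,g-1$ all miss $j$. Given this event, phase $g$ also misses $j$ with probability $y_g/(y_g+\gamma d_{gj})$, and it contributes $\gamma\alpha/(y_g+\gamma d_{gj})$ to $A_j$ in expectation. Both facts follow by summing a geometric series, and both hold for $g=m$. Put
\[
 z_{gj}:=\frac{\lambda_jP_{gj}}{y_g+\gamma d_{gj}}\quad(g\ge1),\qquad z_{0j}:=\frac{\lambda_j}{y_0}.
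\]
Then
\[
 \sum_j\lambda_j\E[A_j]=\gamma\alpha\sum_{g=1}^m\sum_jz_{gj}
 \qquad\text{and}\qquad
 z_{gj}=\frac{y_{g-1}z_{g-1,j}}{y_g+\gamma d_{gj}} .
\]

We compare $z_{gj}$ with $\bar z_{gj}:=\min(x_j,y_g)^2/y_g$, where $\bar z_{mj}:=0$. Note that $\sum_j\bar z_{gj}=B(y_g)$. Let $\zeta_{gj}:=(z_{gj}-\bar z_{gj})_+$ and $Z_g:=\sum_j\zeta_{gj}$.

If $x_j\le y_g$, then $j$ cannot be drawn in phases $1,\dots,g$, and $\zeta_{gj}=0$. In particular $Z_0=0$. If $x_j>y_g$, write $d=d_{gj}$. Then $\bar z_{gj}=y_g$ and $y_{g-1}\bar z_{g-1,j}=(y_g+d)^2$. Since $\gamma\ge2$,
\[
 z_{gj}-\bar z_{gj}\le\frac{y_{g-1}\zeta_{g-1,j}+(y_g+d)^2-y_g(y_g+\gamma d)}{y_g+\gamma d}
 \le\frac{y_{g-1}\zeta_{g-1,j}+d^2}{y_g+\gamma d}.
\]
Let $D=y_{g-1}-y_g$. We have $d\le D$, with equality whenever $\zeta_{g-1,j}>0$. Also $d/(y_g+\gamma d)\le D/(y_g+\gamma D)$ and $\sum_jd_{gj}=\alpha$. Summing over $j$ gives
\[
 Z_g\le\frac{y_{g-1}Z_{g-1}+\alpha D}{y_{g-1}+(\gamma-1)D}.
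\]
By induction, $Z_g\le\alpha/(\gamma-1)$ for all $g$. Consequently
\begin{equation}\label{eq:riemann}
 \sum_j\lambda_j\E[A_j]\le\gamma\alpha\sum_{g=1}^{m-1}B(y_g)+\frac\gamma{\gamma-1}\,m\alpha^2 .
\end{equation}

It remains to compare this sum with the integral in Lemma~\ref{lem:psi}. As $G-B$ is non-decreasing, $B(y)\ge B(y_g)-(G(y_g)-G(y))$ for $y\le y_g$. Integrating over the part of $[y_{g+1},y_g]$ where $G(y_g)-G(y)\le\alpha/\kappa$, we get
\[
 \int_{y_{g+1}}^{y_g}B\,dG\ge\frac\alpha\kappa B(y_g)-\frac{\alpha^2}{2\kappa^2}.
\]
Thus $\alpha\sum_{g=1}^{m-1}B(y_g)\le\kappa\Psi/2+m\alpha^2/(2\kappa)$. Substitute this into~\eqref{eq:riemann} and use $m\alpha^2=\Gamma/m$.
\end{proof}

\begin{lemma}\label{lem:sweep}
For fixed $\gamma,\kappa$ and all $n,m\ge1$, there is an $m$-phase sweep with value at least $e^{-V-O(1)}$ and mean length $O(mn+n^2(1+\Gamma))$.
\end{lemma}
\begin{proof}
In the sweep above, give phase $m$ the mean $\mu_m:=\sum_j1/w^m_j$. Let $J$ be the number of draws that the infinite phase $m$, read backwards, needs to show every type. Then $\E[J]\le\mu_m$. The finite phase has length at least $k$ with probability $(1+1/\mu_m)^{-k}\ge e^{-k/\mu_m}$. With the ages of Lemma~\ref{lem:slices}, the value is therefore at least
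\[
 \E\exp\Big(-\sum_j\lambda_jA_j-J/\mu_m\Big)\ge e^{-V-1},
\]
by Jensen's inequality. For $g<m$ we have $\alpha\le G(y_g)\le ny_g$. So the mean length is at most $\gamma mn+n\max(n,\alpha/x_n)$.

To remove the dependence on $x_n$, build the sweep for $x'_j:=\max(x_j,\eta)$, where $\eta:=1/(n(1+\sqrt\Gamma))$. Its value for the true rates is at least its value for the raised rates. We have $\sqrt{\Gamma'}\le1+\sqrt\Gamma$, and so $\alpha'/x'_n\le n(1+\sqrt\Gamma)^2$.

Both $\Gamma$ and $\Psi$ are sums over ordered pairs $(i,j)$ of a term in $[0,x_ix_j]$ that depends only on $x_i$ and $x_j$. For $\Psi$, the term is symmetric and equals $x_j^2(1+\ln(x_i/x_j))$ when $x_i\ge x_j$. The pairs with a raised coordinate contribute at most $2n\eta\sqrt{\Gamma'}\le2$. Hence $\Gamma'\le\Gamma+2$ and $\Psi'\le\Psi+2$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all $n$, $m$ and losses, and every $\epsilon>0$,
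\[
 \ln\tau_m\le\Psi+\frac{3\Gamma}m+O(\ln(n+L))
 \qquad\text{and}\qquad
 \ln\tau_m\le(1+\epsilon)\frac\Gamma m+O_\epsilon(L+\ln n).
\]
\end{proposition}
\begin{proof}
For $m>n$, both bounds follow from Proposition~\ref{prop:opt}. For $m\le n$, combine~\eqref{eq:wald} with Lemmas~\ref{lem:psi} and~\ref{lem:sweep}. Take $\gamma=2$ and $\kappa=1$ for the first bound. Take $\gamma$ large and $\kappa=\gamma^2$ for the second.
\end{proof}

\subsection{Asymptotic bounds}\label{sec:asym}

\begin{theorem}[Sharp exponents]\label{thm:sharp}
Assume $\Lambda\to0$ and $L\gg\ln n$.
\begin{enumerate}
\item If $m\ll\Gamma/L$, then $\ln\tau_m\sim\Gamma/m$.
\item If $\Gamma/L\ll m\ll L/\Lambda$, then $\ln\tau_m\sim\Psi$. In particular, $\tau_\infty^{2-o(1)}\le\tau_m\le\tau_\infty^{4+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Corollary~\ref{cor:mf} and the second bound of Proposition~\ref{prop:upper}. In the second range, $(m+\Psi)\Lambda$, $\Gamma/m$ and $\ln(n+L)$ are all $o(\Psi)$. So Proposition~\ref{prop:lower} matches the first bound of Proposition~\ref{prop:upper}. The last statement follows from Lemma~\ref{lem:psi}, since $\ln\tau_\infty\sim L$ by Proposition~\ref{prop:opt}.
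\end{proof}

When $\Lambda$ is large, it can be worthwhile to wait until the $k$ most fragile types come up in nearly the right order by chance. This costs a factor $e^{O(k)}$, which explains the minimum in $\Phi_m$.

\begin{theorem}[Arbitrary losses]\label{thm:order}
There are universal constants $c_1,c_2>0$ such that, for all $n\ge2$, $m\ge1$ and losses,
\[
 c_1(\ln n+L+\Phi_m)\le\ln\tau_m\le c_2(\ln n+L+\Phi_m).
\]
\end{theorem}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:opt} and Corollary~\ref{cor:mf}. The factors $3$ are absorbed because $\tau_m\ge2$.

For the upper bound, let $k$ attain the minimum in $\Phi_m$. By Propositions~\ref{prop:opt} and~\ref{prop:upper}, we may assume $m\le n$ and $k\ge1$.

\emph{Case $m=1$.}
Choose a distribution $w$ with $w_j\ge1/(3n)$ for all $j$, with $w_j\ge1/(3k)$ for $j\le k$, and with $w_j\ge x_j/(3\sqrt{\Gamma_k})$ for $j>k$. Bernoulli's inequality gives $1+ar_j\le e^{a\lambda_j}$ for $a\ge1$. So the types $j>k$ contribute at most $\sum_{j>k}\lambda_j/w_j\le3\Gamma_k$ to $M(w)$. For $j\le k$,
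\[
 1+3kr_j\le\frac{3k}j(1+jr_j)\le\frac{3k}j\,e^{j\lambda_j}.
\]
Hence $M(w)\le k\ln(3e)+L+3\Gamma_k$, and Theorem~\ref{thm:iid} gives the claim.

\emph{Case $m\ge2$.}
Take the $(m-1)$-phase sweep of Lemma~\ref{lem:sweep} for the types $k+1,\dots,n$, with $\gamma=2$ and $\kappa=1$. Omit it if $k=n$. By Lemma~\ref{lem:psi}, its value is at least $e^{-4L-6\Gamma_k/m-O(1)}$. Append a final phase, uniform on $[k]$ and of mean length $k$. This phase has length exactly $k$ with probability at least $1/(e(k+1))$.

Placing the types $1,\dots,k$ in turn shows that the number of orderings of $[k]$ with $A_j\le2j$ for all $j$ is at least
\[
 \prod_{j=1}^k\min(j,k+1-j)=\lceil k/2\rceil!\,\lfloor k/2\rfloor!\ge\frac{k!}{2^k}.
\]
So $k$ uniform draws form such an ordering with probability at least $(2e)^{-k}$. On this event, the final phase adds at most $\sum_{j\le k}2j\lambda_j+k\sum_{j>k}\lambda_j\le2L$ to the weighted ages. The whole sweep therefore has value at least $e^{-O(L+k+\Gamma_k/m)}$, and~\eqref{eq:wald} concludes the proof.
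\end{proof}

Loss rates that decay as an inverse square are extremal for the price of memory.

\begin{corollary}[Worst case]\label{cor:worst}
Let $m=m(n)$.
\begin{enumerate}
\item If $m\gg\ln n$, then $\tau_m\le n^{O(1)}\tau_\infty^{4+o(1)}$, uniformly over the losses.
\item If $m\ll n$, there are losses with $\tau_\infty=n^{\omega(1)}$ and $\tau_m\ge\tau_\infty^{4-o(1)}$.
\item If $m\ll\ln n$, there are losses with $\tau_\infty\le\tau_n=n^{1+o(1)}$ and $\tau_m=n^{\omega(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{prop:upper} and Lemma~\ref{lem:psi} give $\ln\tau_m\le(4+3H_n/m)L+O(\ln n+L/n)$. Since $L\le\ln(3\tau_\infty)$, the first claim follows.

For the other two, take $\lambda_j=a/\max(j,k)^2$, where $k\ge1$ is an integer and $\ell:=\ln(n/k)\to\infty$. Then
\[
 \Lambda\le2a/k,\qquad L=a(\ell+O(1)),\qquad\Gamma=a(\ell+O(1))^2 .
\]
For $j>k$,
\[
 \sum_{i<j}\ln\frac{\lambda_i}{\lambda_j}\ge2\int_1^j\ln\frac j{\max(x,k)}\,dx=2\Big(j-k-\ln\frac jk\Big).
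\]
Multiplying by $\lambda_j$ and summing gives $\Psi\ge2L-\Lambda+2a\ell-O(a)$. So $\Psi\sim4L$.

For the second claim, let $k=\lceil\sqrt{mn}\rceil$ and $a=\ln^2n$. Then $\Lambda\to0$, $m\Lambda\ll L$ and $L\gg\ln n$. Hence $\ln\tau_\infty\sim L$, and Proposition~\ref{prop:lower} gives $\ln\tau_m\ge(4-o(1))L$.

For the third, let $k=1$ and $a=\sqrt{m/\ln n}$. Then $L\ll\ln n$, whereas $\Gamma/(m+\Lambda)\sim(\ln n)/a\gg\ln n$. Apply Proposition~\ref{prop:opt} and Corollary~\ref{cor:mf}.
\end{proof}

\subsection{Uniform losses}\label{sec:uniform}

We return to the model of~\cite{CD26}. Its regime $p=c/n$ is not covered by Theorem~\ref{thm:sharp}, because $\Lambda$ does not vanish. We handle it by comparing an arbitrary collector directly with the uniform one.

\begin{theorem}\label{thm:uniform}
Let $p_1=\dots=p_n=p$, with $p\gg\ln n/n^2$, and let $m\ll n$. Then $\ln\tau_m\sim\ln\E[T_{n,p}]$.
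\end{theorem}
\begin{proof}
Since $\tau_m\le\E[T_{n,p}]$, only the lower bound is needed. Write $\lambda=-\ln(1-p)$, so that $\Lambda=n\lambda$, $\Psi=n^2\lambda$ and $L\sim n^2\lambda/2\gg\ln n$. Let $\pi$ be as in Lemma~\ref{lem:pi}, for uniform draws. That lemma and Jensen's inequality give
\begin{equation}\label{eq:unif}
 \ln\E[T_{n,p}]\le\ln(1/\pi)+O(\ln n),\qquad\pi\ge e^{-n^2\lambda}.
\end{equation}
Passing to subsequences, we may assume $n\lambda\to c\in[0,\infty]$.

If $c=0$, Proposition~\ref{prop:lower} gives $\ln\tau_m\ge(1-o(1))n^2\lambda$, which matches~\eqref{eq:unif}. If $c=\infty$, the uniform distribution has $M\le n\ln(1+n\lambda)+n\lambda\ll L$. Theorem~\ref{thm:iid} then gives $\ln\E[T_{n,p}]\sim L$, which matches Proposition~\ref{prop:opt}.

Let $0<c<\infty$. Fix $\epsilon\in(0,1)$, and put $K=\lceil2/\epsilon^2\rceil$ and $b=\lceil\epsilon n+n^{2/3}\rceil$. The $o(n)$ terms below may depend on $\epsilon$, but not on the collector or on $t$.

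\emph{Step 1: reduction to independent draws.}
With the extension to negative times, divide the $Kb$ rounds before time $t$ into blocks of length $b$, numbered backwards. For $\nu\in\mathbb Z_{\ge0}^K$, let $\iota(\nu)\in\{0,\dots,K\}$ be its number of leading zeros. Define
\[
 f(\nu):=e^{-c\epsilon\,\iota(\nu)},\qquad F(N):=\prod_jf(N_{1j},\dots,N_{Kj}).
\]
Writing $\iota_j:=\iota(N_{1j},\dots,N_{Kj})$, we have $A_j(t)>b\iota_j$. Since $\lambda b\to c\epsilon$, it follows that $\Pr(S_t=[n])\le e^{o(n)}\E F(N)$.

Let $\chi_v(k)$ be the expectation of $F$ when each block $i$ consists of $k_i$ independent draws from $v^i$. Let $\mathbf b=(b,\dots,b)$. Apply Lemma~\ref{lem:poisson} to the product of $F$ and the indicator that every block contains $b$ draws. As $m\ll b$, we obtain
\begin{equation}\label{eq:step1}
 \Pr(S_t=[n])\le e^{o(n)}\sup_v\chi_v(\mathbf b).
\end{equation}

\emph{Step 2: uniform draws are best.}
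Write $\chi$ for $\chi_v$ when every $v^i$ is uniform. For $z\in[0,\infty)^K$, let $\phi(z):=\E f(\nu)$, where the $\nu_i$ are independent $\Poi(z_i)$ variables. Then
\[
 \phi(z)=1-\sum_{i=1}^K\big(e^{-c\epsilon(i-1)}-e^{-c\epsilon i}\big)e^{-(z_1+\dots+z_i)},
\]
so $\phi$ is concave. It is also bounded between positive constants. Hence $\ln\phi(z)+\sum_i(z_i-\epsilon\ln z_i)$ has a minimizer $z\in(0,\infty)^K$, which we fix independently of $n$. The first-order conditions say that the probability law
\[
 Q(\nu):=\frac{f(\nu)}{\phi(z)}\prod_i\Pr(\Poi(z_i)=\nu_i)
\]
has mean $\epsilon$ in each coordinate.

Let $h(k):=\prod_i\Pr(\Poi(nz_i)=k_i)$. If the block lengths have law $h$, the counts are independent Poisson variables. By AM--GM and concavity, for every $v$,
\[
 h(\mathbf b)\chi_v(\mathbf b)\le\sum_kh(k)\chi_v(k)=\prod_j\phi\big(nz_1v^1_j,\dots,nz_Kv^K_j\big)\le\phi(z)^n .
\]

On the other hand, $k\mapsto h(k)\chi(k)/\phi(z)^n$ is the law of a sum of $n$ independent samples from $Q$. By Chebyshev's inequality, for large $n$ at least half of its mass lies on vectors with $|k_i-\epsilon n|\le n^{2/3}$ for all $i$. There are polynomially many such vectors. Each has $\chi(k)\le\chi(\mathbf b)$, because $k_i\le b$ and $f$ is non-decreasing. Each also has $h(k)\le e^{O(n^{2/3})}h(\mathbf b)$, because consecutive Poisson probabilities in this range have bounded ratios. Thus $\phi(z)^n\le e^{o(n)}h(\mathbf b)\chi(\mathbf b)$, and
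\begin{equation}\label{eq:step2}
 \sup_v\chi_v(\mathbf b)\le e^{o(n)}\chi(\mathbf b).
\end{equation}

\emph{Step 3: comparison with $\pi$.}
Consider an infinite past of uniform draws, and condition on the $K$ blocks. Let $Y$ be the number of types absent from all of them. A type that is present has $A_j\le b(\iota_j+1)$. An absent type has conditional mean age $bK+n$. By Jensen's inequality,
\[
 \pi\ge e^{-\lambda bn-o(n)}\,\E\big[Fe^{-\lambda nY}\big]\ge e^{-2c\epsilon n-o(n)}\,\E\big[F\,\one\{Y\le\epsilon n\}\big].
\]
If $Y>\epsilon n$, then $F\le e^{-c\epsilon^2Kn}\le e^{-2cn}$, which is at most $\pi$ for large $n$ by~\eqref{eq:unif}. Hence $\chi(\mathbf b)\le e^{2c\epsilon n+o(n)}\pi$.

Combine this with~\eqref{eq:step1}, \eqref{eq:step2} and Observation~\ref{obs:rare}. Since $\epsilon$ is arbitrary, $\ln\tau_m\ge\ln(1/\pi)-o(n)$. By~\eqref{eq:unif}, this is at least $\ln\E[T_{n,p}]-o(n)$. Finally, $\ln\E[T_{n,p}]\ge L-\ln3=\Omega(n)$, so the error is negligible.
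\end{proof}

The theorem does not extend to $m=n$. For $\ln n/n^2\ll p\ll1/n$, its proof gives $\ln\E[T_{n,p}]\sim n^2p$, while Proposition~\ref{prop:opt} gives $\ln\tau_n\sim n^2p/2$. In this regime, $o(n)$ states leave the exponent of the original process unchanged, $n$ states halve it, and no amount of memory does better.

\begin{thebibliography}{MKU15}

\bibitem[AG26]{AG26} L.~J. Attrill and T.~M. Garoni. The clumsy coupon collector's problem. arXiv:2605.14206, 2026.

\bibitem[Ar{\i}96]{Arikan} E.~Ar{\i}kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Transactions on Information Theory}, 42(1):99--105, 1996.

\bibitem[CD26]{CD26} E.~Cruciani and A.~Dudeja. The careless coupon collector's problem. arXiv:2602.20705, 2026.

\bibitem[FK12]{FK12} O.~Feinerman and A.~Korman. Memory lower bounds for randomized collaborative search and implications for biology. In \emph{DISC}, 2012.

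\bibitem[FKR16]{FKR16} P.~Fraigniaud, A.~Korman, and Y.~Rodeh. Parallel exhaustive search without coordination. In \emph{STOC}, 2016.

\bibitem[Koo57]{Koopman} B.~O. Koopman. The theory of search III: The optimum distribution of searching effort. \emph{Operations Research}, 5(5):613--626, 1957.

\bibitem[KR17]{KR17} A.~Korman and Y.~Rodeh. Parallel search with no coordination. arXiv:1705.05704, 2017.

\bibitem[Lon26a]{Long26} C.~D. Long. Clumsy and careless: Stationary-entry flux in non-monotone coupon collectors. arXiv:2605.14511, 2026.

\bibitem[Lon26b]{LongExp} C.~D. Long. The expiring coupon collector: Sliding-window surjection flux and rare-entry laws. arXiv:2604.26298, 2026.

\bibitem[Mer19]{Merhav} N.~Merhav. Guessing individual sequences: Generating randomized guesses using finite-state machines. arXiv:1906.10857, 2019.

\bibitem[MKU15]{MKU15} A.~Mahmoody, E.~M. Kornaropoulos, and E.~Upfal. Optimizing static and adaptive probing schedules for rapid event detection. arXiv:1509.02487, 2015.

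\bibitem[MU17]{MU17} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, second edition, 2017.

\bibitem[RZ20]{RZ20} R.~Raz and W.~Zhan. The random-query model and the memory-bounded coupon collector. In \emph{ITCS}, 2020.

\bibitem[Smi56]{Smith} W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.

\end{thebibliography}

\end{document}
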